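# ClusterReplay: The Memory of Continual Learning under Randomized Task Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory is saved by randomizing the task order in PAC continual learning. A learner makes $c$ passes over $k$ jointly realizable tasks and must return one classifier with error at most $\epsilon$ on every task. The best published bound grows as $(k/\epsilon)^{2/c}$. We show that after one uniform shuffle, the optimal memory is $\min\{(k/\epsilon)^{1/c},\epsilon^{-1/(c-1)}\}$. Thus one pass still needs memory linear in $k$, while two passes need only memory polylogarithmic in $k$. We also solve the case in which the tasks are only dealt into $M$ random clusters and keep an adversarial order inside each cluster. For constant $\epsilon$ and $c\ge2$, the optimal memory is then $k^{1/(M(c-2)+2)}$, and we find the full dependence on $\epsilon$. The bounds match up to factors polynomial in the VC dimension, the length of an example, $c$, $M$ and $\log(k/\epsilon)$. The lower bounds hold for improper learners.

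## I. Introduction

A continual learner meets its tasks one after another and must end with a single model that performs well on all of them. Chen, Papadimitriou and Peng [1] formalized this problem in the PAC model and showed that memory is an obstacle. For classes of VC dimension $d$ over $b$-bit examples, one pass over $k$ tasks can require $\Omega(kdb/\epsilon)$ bits.

Revisiting the tasks helps. The boosting algorithm of [1] makes $c$ passes and uses $(k/\epsilon)^{2/c}\,db\cdot\mathrm{poly}(c,\log(k/\epsilon))$ bits. For any constant number of passes, this is still polynomial in the number of tasks. However, both results concern a worst-case order, and a system that can revisit its tasks can often shuffle them too. To our knowledge, it has been open whether doing so reduces the memory. Average-case generalization does not answer this question, because the final model must also be accurate on a task that resembles no other.

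In this paper, we answer the question with matching exponents, both for a full shuffle and for a random partition into clusters. The upper bounds come from one replay method, which we call ClusterReplay.

### A. Our Contributions

The table lists the dependence of the memory on $k$ for constant $\epsilon$. It omits the polynomial factors named in the abstract.

| Order | One pass | Two passes | $c\ge3$ passes |
|---|---|---|---|
| Arbitrary, bounds of [1] | $\Omega(k)$ | $O(k)$ | $O(k^{2/c})$ |
| $M$ random clusters | $\Theta(k)$ | $\Theta(\sqrt k)$ | $\Theta(k^{1/(M(c-2)+2)})$ |
| One uniform shuffle | $\Theta(k)$ | $\Theta(1)$ | $\Theta(1)$ |

With $M$ clusters, every pass after the second is worth $M$ ordinary passes. In particular, three passes over logarithmically many clusters remove the polynomial dependence on $k$. A uniform shuffle achieves this in two passes, and no cyclic order chosen without seeing the tasks has better exponents.

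We do not determine the optimal polynomial factors in $d,b,c,M$. The algorithm of [1] has a better dependence on $d$ and $b$, and it remains preferable when $k/\epsilon$ is small compared with them.

### B. Related Work

The closest work is [1], which also proves a multi-pass lower bound for proper learners. Its algorithm builds on distributed boosting [2]. Trade-offs between rounds and communication for two-party learning were proved in [3]. Random task orders have been analyzed for a fixed algorithm in continual linear regression [4]. In data streams, random order is known to reduce the number of passes needed for selection [5], [6].

We use several existing techniques. The schedule that visits random clusters cyclically and updates the model after each cluster is that of FedCluster [7], where it was applied to federated SGD. Our algorithm uses mistake-bounded learning [8], Occam's razor [9], filtering of examples [10], classifiers that may abstain [11] and long-surviving hypotheses [12]. The insertion argument in Lemma 3 is a form of the sampling lemma [13].

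The lower bounds adapt pointer-chasing arguments [14], [15], which were applied to randomly allocated inputs in [16]. The last level of our instance, and the treatment of the final memory state as a message, follow the one-pass bound of [1].

## II. ClusterReplay: Continual Learning with Random Clusters

We use the model of [1], with a random order.

**Assumption 1 (Access and memory).** A pass visits every task once, and all $c$ passes use the same order. During a visit, the learner knows the pass number and the index and cluster of the task. It draws finitely many examples, one at a time. It carries at most $S\ge1$ bits between draws and between visits, and its final state determines its output. Computation and fresh random bits are free. No task index is supplied at prediction time.

An adversary first fixes the tasks and their indices $1,\dots,k$. The order is then drawn in one of two ways.

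- **Clustered order.** Each task joins one of $M$ clusters, uniformly and independently. A pass visits clusters $1,\dots,M$ in turn, each in increasing order of index. The visit to one cluster is called a *cycle*. The case $M=1$ is a worst-case order.
- **Shuffled order.** The order is a uniformly random permutation.

ClusterReplay runs an online learner with a replay buffer. It samples the examples that have been forgotten in every earlier window of time. Each window shrinks the total mass of such examples by a factor $m$, at a memory cost proportional to $m$.

**Comparison.** In a worst-case order, a window lasts for a whole pass. With random clusters, one cycle suffices, because a cluster represents nearly all tasks. The few tasks that it fails to represent need one full pass to be found and another to be separated from the rest. This explains why the last two passes count once each in the exponent $M(c-2)+2$.

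**Generality.** Any deterministic mistake-bounded learner can be used. Past models are not stored, since they can be recomputed from the list of mistakes.

## III. Memory Analysis of ClusterReplay

### A. Problem Formulation and Algorithm

Let $|\mathcal X|\le2^b$, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. The tasks $D_1,\dots,D_k$ are distributions on $\mathcal X\times\{0,1\}$, all consistent with one member of $\mathcal H$. Write $\mathrm{err}_t(f)=D_t\{(x,y):f(x)\ne y\}$, and let $\epsilon,\delta\in(0,1/2]$. An $(\epsilon,\delta)$-learner outputs a function $f$, not necessarily in $\mathcal H$, such that

$$\Pr\Big[\max_{t\le k}\mathrm{err}_t(f)\le\epsilon\Big]\ge1-\delta. \tag{P}$$

The probability includes the order.

Fix a deterministic online learner for $\mathcal H$ that is updated only on mistakes and makes at most $\ell\ge1$ of them. By the halving algorithm [8] and the Sauer–Shelah lemma, we can always take $\ell\le d(b+1)$. For a sufficiently large absolute constant $C_0$, set

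$$\Lambda=b+\log_2\frac{cMk}{\epsilon\delta},\quad K=C_0\ell\Lambda,\quad \eta=\frac{\epsilon}{6ck},\quad R=\lceil K/\eta\rceil,\quad P=Mk.$$

For the shuffled order, put $M=1$ in these formulas.

**Slots and checkpoints.** A pass has $P$ slots, and slots are numbered $1,\dots,cP$. In the clustered order, each cycle has $k$ slots. Task $t$ occupies slot $t$ of its cluster's cycle, and the other slots are empty. In the shuffled order, the slots are the positions of the tasks.

The *checkpoint* $h_\tau$ is the online learner's model at the end of slot $\tau$. The *history* is the list of its updates, with their examples and slots. The history determines all past checkpoints.

**Requests.** While visiting task $t$ in slot $\tau$, the learner may issue a *request* $(A,\lambda,w)$. Here $A$ is a set of labelled examples determined by the history so far. The learner draws a Poisson$(\lambda)$ number of examples from $D_t$. It keeps those that lie in $A$ in its buffer during slots $\tau,\dots,\tau+w-1$. The *forgotten set* of the request is

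$$A'=\{(x,y)\in A:\ h_\sigma(x)\ne y\text{ for some }\sigma\in[\tau,\min(\tau+w-1,cP)]\}.$$

A *chain* with initial sets $(A_t)$ and budget $\mu$ runs over consecutive passes. In its $j$-th pass, task $t$ issues $(A,Km^j/\mu,P)$. Here $A=A_t$ for $j=1$. For $j>1$, $A$ is the forgotten set of that task's previous request in the chain.

**Votes.** Let $J$ be an interval of at least $w$ slots. A label $y$ is *$(J,w)$-supported* at $x$ if, for some congruence class modulo $w$, every $\tau\in J$ in that class has $h_\tau(x)=y$. Define $V_{J,w}(x)=y$ if $y$ is the only supported label, and $V_{J,w}(x)=\bot$ otherwise. The definition gives the following property:

$$\text{if }1-y\text{ is supported at }x,\text{ any }w\text{ consecutive slots of }J\text{ include a }\tau\text{ with }h_\tau(x)\ne y. \tag{1}$$

> **Algorithm 1: ClusterReplay**
>
> **Input:** a factor $m\ge1$ and a number $n\le c$ of final passes.
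>
> At every visit:
> 1. Remove expired examples from the buffer and issue the requests of the chosen variant.
> 2. While the model misclassifies a buffered example, update it on that example.
> 3. Test the model on up to $R$ fresh examples. At the first mistake, update it and return to step 2. If there is no mistake, end the visit.
>
> **Output:** let $J$ be the slots of the last $n$ passes. Then $f(x)$ is the first of $V_{J,P}(x)$, $\Phi(x)$, $h_{cP}(x)$ that is not $\bot$.

Three variants specify the requests and the auxiliary classifier $\Phi:\mathcal X\to\{0,1,\bot\}$. In each, a $B$-chain handles examples on which $\Phi$ abstains. An $E$-chain handles examples on which $\Phi$ may be wrong.

**Plain variant.** Take $n=c$, $\Phi\equiv\bot$ and $m=(3k/\epsilon)^{1/c}$. The $B$-chain runs over all passes, with $B_t=\mathcal X\times\{0,1\}$ and budget $\mu_B=k$. There is no $E$-chain, and we write $E_t=\emptyset$ and $\mu_E=0$.

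**Clustered variant.** Take $2\le n<c$ and set

$$F=M(c-n),\qquad \mu_E=4cM^2K,\qquad m=\max\Big\{(3k/\epsilon)^{\frac1{F+n}},\ (3\mu_E/\epsilon)^{\frac1{n-1}}\Big\}.$$

Let $\mu_i=\max\{km^{-i},4MK\}$. For every task $t$, put $B_t^0=\mathcal X\times\{0,1\}$, and for $1\le i\le F$ put

$$B_t^i=\{(x,y)\in B_t^{i-1}:\ h_\sigma(x)\ne y\text{ for some }\sigma\in[(i-1)k+t,\ ik+t-1]\}.$$

These sets are defined whether or not $t$ is visited in cycle $i$.

- In cycle $i\le F$, each visited task issues $(B_t^{i-1},\,4MK/\mu_i,\,k)$.
- Set $\Phi=V_{J_0,k}$, where $J_0=[1,(F+1)k]$.
- The $B$-chain runs over the last $n$ passes, with $B_t=B_t^F$ and $\mu_B=\mu_F$.
- The $E$-chain runs over passes $c-n+1,\dots,c-1$ with budget $\mu_E$. The set $E_t$ consists of the examples misclassified by some $h_{(i-1)k+t}$, $i\le F+1$, whose slot precedes the visit to $t$ in pass $c-n+1$.

**Shuffled variant.** Take $n=c\ge2$ and set

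$$\theta=\frac{\delta}{4(\ell+1)^3},\qquad \mu_E=\ell,\qquad \mu_B=\frac{18(\ell+1)^4}{\delta^2},\qquad m=(3\mu_B/\epsilon)^{\frac1{c-1}}.$$

During pass 1, run a second copy of the online learner, called the *scout*. It acts at the start of each visit and performs the test loop of step 3 without a buffer. Its updates are included in the history. A task is *surprising* if it causes a scout update.

The $k+1$ gaps before, between and after the visits split into at most $\ell+1$ *segments*, separated by the surprising tasks. A scout model is *listed* if its segment has more than $\theta k$ gaps. At least one model is listed.

- $\Phi(x)$ is the common prediction of the listed models, or $\bot$ if they disagree.
- The $B$-chain runs over passes $2,\dots,c$. The set $B_t$ consists of the examples misclassified by some listed model.
- The $E$-chain runs over passes $1,\dots,c-1$. The set $E_t$ is $\mathcal X\times\{0,1\}$ if $t$ is surprising, and is empty otherwise.

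### B. Memory Results

For $2\le n\le c$, let $r_n=M(c-n)+n$. Define

$$\Psi=\max_{2\le n\le c}\ \min\Big\{(k/\epsilon)^{1/r_n},\ \epsilon^{-1/(n-2)}\Big\}.$$

Throughout, a term whose exponent has denominator zero is read as $+\infty$. For constant $\epsilon$, we have $\Psi=\Theta(k^{1/(M(c-2)+2)})$.

**Theorem 1 (Clustered order, upper bound).** For every $2\le n\le c$, ClusterReplay is an $(\epsilon,\delta)$-learner with memory

$$O\Big(M\ell\Lambda^2\cdot\max\Big\{(k/\epsilon)^{1/r_n},\ (cM^2\ell\Lambda/\epsilon)^{1/(n-1)}\Big\}\Big).$$

For $n=c$, the second term of the maximum can be omitted. The best choice of $n$ gives memory $O(cM^3\ell^2\Lambda^3\,\Psi)$.

**Theorem 2 (Clustered order, lower bound).** Let $c\ge2$ and $k\ge4M^2$. There is a class with $b=O(\log(k/\epsilon))$ and $d=O(M^2\log(k/\epsilon))$ for which every $(\epsilon,1/10)$-learner needs memory $\Omega(\Psi/(c^3M^8))$.

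**Theorem 3 (Shuffled order).** For every $c\ge1$, ClusterReplay is an $(\epsilon,\delta)$-learner with memory

$$O\Big(\ell\Lambda^2\cdot\min\Big\{(k/\epsilon)^{1/c},\ \big(\ell^4/(\epsilon\delta^2)\big)^{1/(c-1)}\Big\}\Big).$$

Conversely, for $k\ge4$ there is a class with $d,b=O(\log(k/\epsilon))$ for which every $(\epsilon,1/10)$-learner needs memory

$$\Omega\Big(c^{-3}\min\Big\{(k/\epsilon)^{1/c},\ \epsilon^{-1/(c-1)}\Big\}\Big).$$

This lower bound holds for every distribution of the order that does not depend on the tasks.

For constant $\epsilon$ and $\delta$, a shuffle therefore allows memory $d^{1+4/(c-1)}\mathrm{poly}(b,\log(ck))$ whenever $c\ge2$. The $\sqrt k$ lower bound for two clustered passes is consistent with this result, because Theorem 2 loses a polynomial factor in $M$. The proofs are in the appendices.

## IV. Conclusion

We have found the optimal memory exponents in $k$ and $\epsilon$ for PAC continual learning under a shuffled order and under random clusters. Randomizing the order does not improve the exponent of a single pass. It removes the polynomial dependence on the number of tasks after two shuffled passes, or after three passes over logarithmically many clusters. It remains open whether a constant number of shuffled passes allows memory $d\cdot\mathrm{poly}(b,\log k)$ for constant $\epsilon$.

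## Appendix A. Supporting Lemmas

We analyze the algorithm without a memory limit. The actual learner aborts if it exceeds the stated bound, which does not happen on the events established below.

A *stage* is the family of requests in one pass of a chain, or in one of the first $F$ cycles of the clustered variant. There are at most $3cM$ stages. The requests of a stage have a common rate $\lambda$, and each task issues at most one of them. Let $C_i$ be the cluster visited in cycle $i$.

**Lemma 1.** With probability at least $1-\delta/2$, all of the following hold.

(a) The checkpoint at the end of each visit has error at most $\eta$ on the visited task.

(b) Consider a stage with rate $\lambda$, sets $A_t$ and forgotten sets $A_t'$. It satisfies $\sum_tD_t(A_t')\le K/\lambda$. It stores at most $2\lambda\sum_tD_t(A_t)+2K$ examples and draws at most $2\lambda k+2K$.

(c) In the clustered variant,
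$$\sum_{t=1}^kq_t\le2M\Big(\sum_{t\in C_i}q_t+K\Big)$$
holds for $q_t=D_t(B_t^i)$ with $1\le i\le F$, and for $q_t=\mathrm{err}_t(h_{(i-1)k+t})$ with $1\le i\le F+1$.

(d) In the shuffled variant, draw the scout's sequence of test examples for each task in advance. Say that a model *passes* $t$ if it is correct on the first $R$ of them, and *fails* $t$ otherwise. Every possible scout model that passes $t$ has error at most $\eta$ on $t$.

*Proof.* There are at most $N=(2^{b+1}cP+1)^{2\ell}$ histories. A fixed model with error above $\eta$ survives $R$ fresh tests with probability at most $e^{-K}$. The main learner performs at most $ck+\ell$ test runs. Hence (a) fails with probability at most $(ck+\ell)e^{-K}$, and (d) fails with probability at most $kNe^{-K}$.

For (b), draw all Poisson samples in advance. Fix the order and a candidate history, which together fix all the sets. If $\sum_tD_t(A_t')>K/\lambda$, the samples miss all the sets $A_t'$ with probability at most $e^{-K}$. For the actual history they do miss these sets, because each checkpoint is consistent with its buffer.

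A Poisson variable $Z$ with mean $\nu$ satisfies $\mathbb E2^Z=e^\nu$. Thus $\Pr[Z>2\nu+2K]\le e^{-K}$, which gives both counting bounds in (b).

For (c), fix a candidate history. The numbers $q_t\in[0,1]$ then do not depend on the clustering, and

$$\mathbb E\exp\Big(-\sum_{t\in C_i}q_t\Big)\overset{(i)}=\prod_t\Big(1-\frac{1-e^{-q_t}}M\Big)\overset{(ii)}\le\exp\Big(-\frac{\sum_tq_t}{2M}\Big),$$

where (i) uses the independence of the cluster assignments and (ii) uses $1-e^{-q}\ge q/2$ on $[0,1]$. By Markov's inequality, each inequality in (c) fails with probability at most $e^{-K}$.

Finally, take a union bound over histories, stages and cycles. The total failure probability is $O(cM(k+\ell)Ne^{-K})$, which is at most $\delta/2$ for large $C_0$. ∎

**Lemma 2.** Suppose that the event of Lemma 1 holds, that $\sum_tD_t(E_t)\le\mu_E$, and that $\sum_tD_t(B_t)\le\mu_B$. Suppose also that for every $t$, outside a set of $D_t$-measure at most $\eta$,

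$$(x,y)\in E_t,\quad\text{or}\quad\Phi(x)=y,\quad\text{or}\quad\big[\Phi(x)=\bot\text{ and }(x,y)\in B_t\big]. \tag{2}$$

Let $n_B$ be the number of passes in the $B$-chain. Then each stage of either chain stores at most $4Km$ examples, and for every $t$,

$$\mathrm{err}_t(f)\le\epsilon/3+\mu_Em^{-(n-1)}+\mu_Bm^{-n_B}.$$

*Proof.* By Lemma 1(b), the forgotten sets of the $j$-th stage of a chain with budget $\mu$ have total mass at most $\mu m^{-j}$. The input sets of that stage have total mass at most $\mu m^{-(j-1)}$. The stage therefore stores at most $2Km+2K\le4Km$ examples.

Fix $t$. Discard the examples that violate (2), and those misclassified by one of the checkpoints ending the last $n$ visits to $t$. Their mass is at most $(c+1)\eta\le\epsilon/3$.

For a remaining example, $y$ is $(J,P)$-supported. If $f(x)\ne y$, then $1-y$ must be supported too. By (1), the example is then misclassified at some slot of every complete request window in $J$. There are two cases.

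- If it lies in $E_t$, it lies in the last forgotten set of the $E$-chain.
- Otherwise, (2) and $f(x)\ne y$ imply that $\Phi(x)=\bot$, $(x,y)\in B_t$ and $h_{cP}(x)\ne y$. The last window of the $B$-chain contains slot $cP$. So the example lies in the last forgotten set of that chain.

Adding the masses proves the bound. ∎

**Lemma 3.** In the shuffled variant, with probability at least $1-\delta/2$, both of the following hold.

(a) At most $\ell+4\ell/(\theta\delta)$ tasks are failed by some listed model.

(b) Every task that is not surprising is passed by some listed model.

*Proof.* Fix the scout's test sequences. For a task $t$, consider the scout's run with $t$ deleted. This run has $k$ gaps and at most $\ell+1$ segments. Let $p_t$ be the fraction of its gaps at which the model fails $t$.

The actual order is obtained by inserting $t$ into an independent uniform gap. The task is surprising exactly when the model at that gap fails it. Hence $\sum_t\mathbb Ep_t\le\ell$. If $t$ is not surprising, inserting it lengthens its own segment by one and changes no other segment.

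Suppose that $t$ is not surprising and a listed model fails it. That model belongs to a segment other than $t$'s own, so $p_t>\theta$. The expected number of such tasks is at most $\ell/\theta$. There are at most $\ell$ surprising tasks, so (a) fails with probability at most $\delta/4$.

Now suppose that $t$ is not surprising and no listed model passes it. The longest segment of the run without $t$ has at least $k/(\ell+1)>\theta k$ gaps. Its model is listed, so $p_t\ge1/(\ell+1)$. Moreover, $t$ was inserted into a segment with at most $\theta k$ gaps. Given the run without $t$, this has probability at most $(\ell+1)\theta$. Thus (b) fails with probability at most

$$(\ell+1)\theta\sum_t\Pr\Big[p_t\ge\frac1{\ell+1}\Big]\le(\ell+1)^2\ell\theta\le\delta/4.\qquad∎$$

The remaining lemmas concern the lower bounds. From here to the end of this appendix, $m$ and $r$ are positive integers. Draw independent, uniformly random tables

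$$L_j:[m]^{j-1}\to[m]\quad(1\le j<2r),\qquad L_{2r}:[m]^{2r-1}\to[m^2],\qquad L_{2r+1}:[m]^{2r-1}\to[m^2]^m.$$

Their *path* is defined by $x_j^*=L_j(x^*_{<j})$ for $j\le2r$. Write $(z_1,\dots,z_m)=L_{2r+1}(x^*_{<2r})$.

Let $\rho$ be a random variable independent of the tables. Call $S$-bit states $\sigma_1,\dots,\sigma_{2r}$ *admissible* if each $\sigma_j$ is a function of $\rho$, the earlier states, and the tables other than $L_j,L_{j+2},L_{j+4},\dots$. Put

$$Z_j=(\rho,L_{<j},\sigma_{\le j}),\qquad\gamma=\sqrt{rS/m}.$$

**Lemma 4.** If the states are admissible, then every function $g:[m^2]\to[0,1]$ determined by $Z_{2r}$ satisfies

$$\mathbb E\,g(x_{2r}^*)\ge\mathbb E\,\frac1m\sum_{u=1}^mg(z_u)-2r\gamma.$$

*Proof.* Fix $\rho$ and $L_{<j}$. Given the earlier states, each of $\sigma_1,\dots,\sigma_j$ depends on the remaining tables of only one parity. So prescribing these states imposes separate conditions on the odd tables and on the even tables. Consequently, $W_j=(L_j,L_{j+2},\dots)$ and $(L_{j+1},L_{j+3},\dots)$ are independent given $Z_j$.

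For $u\in[m]$, let $Y_u=L_{j+1}(x^*_{<j},u)$ if $j<2r$, and let $Y_u=z_u$ if $j=2r$. Given $(\rho,L_{<j})$, these variables are independent and uniform. Therefore

$$\sum_uI(Y_u;\sigma_{\le j}\mid\rho,L_{<j})\le2rS\text{ bits}.$$

Let $\gamma_{j,u}$ be the total variation distance between the law of $Y_u$ given $Z_j$ and the uniform law. Pinsker's and Jensen's inequalities give

$$\mathbb E\,\frac1m\sum_u\gamma_{j,u}\le\gamma. \tag{3}$$

Let $\Delta_j$ be the expected total variation distance between the law of $x_j^*$ given $Z_j$ and the uniform law. Since $Z_1$ is independent of $L_1$, we have $\Delta_1=0$.

For $j<2r$, both $Z_{j+1}$ and $x_j^*$ are functions of $(Z_j,W_j)$, and $x_{j+1}^*=Y_{x_j^*}$. Hence

$$\Delta_{j+1}\overset{(i)}\le\mathbb E\,\gamma_{j,x_j^*}\overset{(ii)}\le\Delta_j+\gamma.$$

Here (i) uses the convexity of total variation and the conditional independence above. Step (ii) uses (3) and the fact that the numbers $\gamma_{j,u}\in[0,1]$ are determined by $Z_j$.

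Thus $\Delta_{2r}\le(2r-1)\gamma$. Compare both expectations in the lemma with the expected uniform average of $g$, using this bound and (3) for $j=2r$. ∎

**The hard instance.** The universe is $[m]^{2r-1}\times[m^2]$. For each $w$ in it, let $h_w(x)=1$ exactly when $x\ne w$ and the first coordinate at which they differ is even. A collection of tables defines the following examples.

- The *negative* examples satisfy $x_j=L_j(x_{<j})$ for every even $j\le2r$. They are indexed by their $r$ odd coordinates.
- The *positive* examples satisfy $x_j=L_j(x_{<j})$ for every odd $j<2r$, and $x_{2r}$ is an entry of $L_{2r+1}(x_{<2r})$. They form *blocks* of $m$ examples, counted with multiplicity and indexed by $(x_2,x_4,\dots,x_{2r-2})$.

Negative examples depend only on even tables, and positive examples only on odd tables. A negative example cannot first differ from $x^*$ at an even coordinate, and a positive one cannot do so at an odd coordinate. So $h_{x^*}$ is consistent with all of them unless $x_{2r}^*\in\{z_1,\dots,z_m\}$. This exception has probability at most $1/m$.

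Fix $1\le a\le r$ with $m^{r-a}\le1/(2\epsilon)$. Group the negative examples into *bundles* according to $(x_1,x_3,\dots,x_{2a-1})$. Group the positive examples according to $(x_2,x_4,\dots,x_{2a-2})$. Each bundle contains $m^{r-a}$ negative examples or $m^{r-a}$ positive blocks.

Pack the bundles into tasks in a fixed way, putting $\lfloor1/(2\epsilon m^{r-a})\rfloor$ bundles of one sign in each task, except possibly the last task of each sign. Each task is uniform on its examples. This uses at most $8\epsilon m^r+2$ tasks. Every negative example and every positive block has mass at least $2\epsilon$ in its task.

Call $L_j$ *deep* if $j\ge2a-1$. The argument of an entry of a deep table determines the only bundle that can use that entry.

Given the order, we will declare some tasks *special*. We generate the instance by using $L_j$ for the deep entries of special tasks, and independent dummy tables for all other deep entries. The combined tables are uniform given the order. The instance therefore has the distribution above and is independent of the order.

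From now on, $x^*$ and $z_u$ refer to the original tables $L_j$. Let $\mathcal E$ be the event that the two bundles indexed by $x^*$ lie in special tasks. On $\mathcal E$, the combined tables give the same $x^*$ and $z_u$. The variable $\rho$ contains the order, the dummy tables, the learner's coins and the random numbers used to draw examples.

**Lemma 5.** Suppose that $\sigma_1,\dots,\sigma_{2r}$ are admissible and $\sigma_{2r}$ is the learner's final state. Let $\mathcal S$ be the event that its output has error at most $\epsilon$ on every task. Then

$$\Pr[\mathcal S\cap\mathcal E]\le\tfrac23\Pr[\mathcal E]+2r\gamma.$$

*Proof.* Both $\mathcal E$ and the function $f(x^*_{<2r},\cdot)$ are determined by $Z_{2r}$. Apply Lemma 4 to $g(z)=\mathbf 1_{\mathcal E}\,f(x^*_{<2r},z)$.

On $\mathcal S\cap\mathcal E$, the mass bounds force $g(x^*_{2r})=0$ and $\frac1m\sum_ug(z_u)\ge\frac12$. Hence

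$$\Pr[\mathcal E]-\Pr[\mathcal S\cap\mathcal E]\ge\tfrac12\Pr[\mathcal S\cap\mathcal E]-2r\gamma.$$

Rearranging proves the lemma. ∎

## Appendix B. Proof of Theorem 1

Work on the event of Lemma 1. For $n=c$, use the plain variant. Condition (2) holds everywhere, and Lemma 2 gives error at most $2\epsilon/3$. This argument applies to every order.

For $n<c$, use the clustered variant. For $1\le i\le F$,

$$\sum_tD_t(B_t^i)\overset{(i)}\le2M\Big(\sum_{t\in C_i}D_t(B_t^i)+K\Big)\overset{(ii)}\le\frac{\mu_i}2+2MK\le\mu_i,$$

where (i) is Lemma 1(c) and (ii) is Lemma 1(b) with rate $4MK/\mu_i$. The bound $\sum_tD_t(B_t^0)\le\mu_0$ is immediate. Since $\mu_{i-1}\le m\mu_i$, stage $i$ stores at most $8MKm+2K$ examples. The case $i=F$ gives the required bound on the sets $B_t$.

By Lemma 1(a) and (c), for every $i\le F+1$,

$$\sum_t\mathrm{err}_t(h_{(i-1)k+t})\le2M(k\eta+K)\le4MK.$$

As $F+1\le cM$, we obtain $\sum_tD_t(E_t)\le\mu_E$.

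Next we verify (2). The definition of $E_t$ covers every checkpoint $h_{(i-1)k+t}$ with $i\le F+1$, with one exception. When $t$ is in cluster 1, the last of these checkpoints ends a visit to $t$, so its error on $t$ is at most $\eta$. Outside $E_t$ and this error set, $y$ is $(J_0,k)$-supported. Then either $\Phi(x)=y$, or both labels are supported. In the second case, $\Phi(x)=\bot$, and (1) gives $(x,y)\in B_t^F$.

Lemma 2 and the choice of $m$ now yield

$$\mathrm{err}_t(f)\le\frac\epsilon3+\mu_Em^{-(n-1)}+\max\{km^{-(F+n)},\,4MKm^{-n}\}\le\epsilon.$$

At any time, the buffer holds examples from at most six stages. An example and its expiry slot take $O(\Lambda)$ bits. The history takes $O(K)$ bits. So do the counters, since $R$ and all rates are polynomial in $K,c,M,k,1/\epsilon,1/\delta$. The memory is therefore $O(MK\Lambda m)$. Since $F+n=r_n$, this is the first claim.

For the last claim, let $n$ be the largest index in $\{2,\dots,c\}$ with $(k/\epsilon)^{1/r_n}\le\epsilon^{-1/(n-2)}$. It exists because $n=2$ qualifies. Then $(k/\epsilon)^{1/r_n}\le\Psi$. If $n<c$, maximality shows that the term of $\Psi$ with index $n+1$ equals $\epsilon^{-1/(n-1)}$. So this quantity is also at most $\Psi$. Substituting both bounds completes the proof. ∎

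## Appendix C. Proof of Theorem 2

Choose $n$ attaining the maximum in $\Psi$, and set

$$r=r_n,\qquad a=M(c-n)+2,\qquad m=\Big\lfloor\min\Big\{\Big(\frac k{16M^2\epsilon}\Big)^{1/r},\ (2\epsilon)^{-1/(n-2)}\Big\}\Big\rfloor.$$

Then $r-a=n-2$, $r\le cM$ and $m\ge\lfloor\Psi/(4M)\rfloor$. If $m<100M^2$, the theorem follows from $S\ge1$. Assume otherwise.

Take $M^2$ independent copies of the hard instance on disjoint universes, with the product hypothesis class. They use at most $M^2(8\epsilon m^r+2)\le k$ tasks. Fill the remaining tasks with one extra point that every hypothesis labels 0. Since $m^r\le k/\epsilon$, we have $b=O(\log(k/\epsilon))$ and $d\le\log_2|\mathcal H|=O(M^2\log(k/\epsilon))$.

The instance is realizable with probability at least $1-M^2/m\ge0.99$. A valid learner thus has $\Pr[\mathcal S]\ge0.89$.

Give all negative tasks smaller indices than all positive tasks. Each cycle then consists of a negative part followed by a positive part. Declare the tasks of cluster 1 special. Fix one copy, and include the other copies in $\rho$. Select states as follows.

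- For $i<a$, take $\sigma_{2i-1}$ and $\sigma_{2i}$ after the negative and positive parts of cycle $i$. Cycle $a-1$ is the visit to cluster 1 in pass $c-n+1$.
- For $a\le i\le r$, take them after the negative and positive parts of cluster 1 in pass $c-r+i$. These are passes $c-n+2,\dots,c$.
- As the only exception, let $\sigma_{2r}$ be the final state.

These states are admissible. To see this, consider the tasks read between $\sigma_{j-1}$ and $\sigma_j$.

- For odd $j<2a-1$, they are all negative and use no odd table.
- For odd $j\ge2a-1$, none is a special positive task. The odd tables that they use have index at most $2a-3<j$.
- For even $j<2r$, they are all positive and use no even table.
- For $j=2r$, none is a special negative task. The even tables that they use have index at most $2a-2<j$.

Let $\mathcal E_v$ be the event $\mathcal E$ for copy $v$. These events are independent, and each has probability $M^{-2}$. Suppose that $2r\gamma\le1/(12M^2)$. Condition on the tables and cluster assignments of all other copies. Lemma 5 then bounds the probability of $\mathcal S\cap\mathcal E_v$ by $\frac34M^{-2}$.

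Let $p=(1-M^{-2})^{M^2}\le1/e$ be the probability that no $\mathcal E_v$ occurs. Splitting according to the first event that occurs gives

$$\Pr[\mathcal S]\le p+\tfrac34(1-p)<0.85.$$

This is a contradiction. Hence $\gamma>1/(24rM^2)$, and

$$S>\frac m{576\,r^3M^4}=\Omega\Big(\frac\Psi{c^3M^8}\Big).\qquad∎$$

## Appendix D. Proof of Theorem 3

**Upper bound.** The plain variant gives the first term of the minimum. For the second term, use the shuffled variant and work on the events of Lemmas 1 and 3.

There are at most $\ell$ surprising tasks, so $\sum_tD_t(E_t)\le\mu_E$. By Lemma 1(d), a task passed by all listed models has $D_t(B_t)\le(\ell+1)\eta$. Lemma 3(a) therefore gives

$$\sum_tD_t(B_t)\le\ell+\frac{4\ell}{\theta\delta}+k(\ell+1)\eta\le\mu_B.$$

Condition (2) is immediate for a surprising task. For any other task, Lemmas 3(b) and 1(d) supply a listed model with error at most $\eta$. Wherever that model is correct, either $\Phi(x)=y$, or $\Phi(x)=\bot$ and another listed model errs. Thus (2) holds.

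Lemma 2, with $n=c$ and $n_B=c-1$, gives error at most $\epsilon$. As in Appendix B, the memory is $O(K\Lambda m)$.

**Lower bound.** Use one copy of the hard instance, padded to $k$ tasks, with

$$r=c,\qquad a=1,\qquad m=\Big\lfloor\min\Big\{\Big(\frac k{16\epsilon}\Big)^{1/c},\ (2\epsilon)^{-1/(c-1)}\Big\}\Big\rfloor.$$

As in Appendix C, we may assume $m\ge100$. Then $d,b=O(\log(k/\epsilon))$, and a valid learner has $\Pr[\mathcal S]\ge0.89$.

Assign the task indices by a uniformly random permutation, included in $\rho$. Whatever the distribution of the order of indices, the underlying tasks are now visited in uniformly random order.

There is exactly one positive task. Declare it and all tasks preceding it special, so that $\Pr[\mathcal E]=1/2$. Let $\sigma_{2i-1}$ and $\sigma_{2i}$ be the states just before and just after the $i$-th visit to the positive task, except that $\sigma_{2c}$ is the final state.

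The interval ending at an odd-numbered state reads no positive task. The interval ending at an even-numbered state reads no special negative task. All tables are deep because $a=1$, so the states are admissible. By Lemma 5,

$$0.89\le\Pr[\mathcal S]\le\tfrac12+\tfrac13+2c\gamma.$$

Hence $\gamma\ge1/(40c)$ and $S\ge m/(1600c^3)$, as claimed. ∎
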